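\documentclass[12pt,journal,draftclsnofoot,onecolumn,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,array,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\LARGE Memory and Intervention in Slotted-Aloha}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An intervention device can keep $n$ selfish slotted-Aloha users from overloading the channel by jamming some of their acknowledgments. We ask how much memory it needs. The device is a time-invariant randomized automaton with $S$ states that observes idle slots, collisions and the sender of each successful packet. The users choose fixed transmission probabilities, value the logarithm of their long-run throughput and play a pure Nash equilibrium. For equal valuations and every $n,S\geq 2$, we find the exact optimal welfare among devices that jam all users alike. It is approached by a single counter, driven up by collisions and down by idle slots. No device that treats users individually can exceed the optimum of such counters with $50\%$ more states. Hence $\log_2 n+O(1)$ bits in total are necessary and sufficient to retain a fixed fraction, below one, of the cooperative geometric-mean throughput. In large networks the counter beats optimal linear pricing up to about $1.57\,S$ users, and not beyond. For fixed $n$ and arbitrary valuations, the least welfare loss over all devices is $(C+o(1))/S$ as $S\to\infty$, with an explicit water-filling constant $C$.
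\end{abstract}

\section{Introduction}\label{sec:intro}

A slotted-Aloha user who cares only about its own throughput should transmit in every slot, and if two users do so nothing is delivered. One remedy is to charge for transmissions. Another is \emph{intervention} \cite{PS09,PS12}, in which a device listens to the channel and degrades the service when it sees signs of overuse.

Canzian, Xiao, Zorzi and van der Schaar \cite{CXZS} compare the two remedies. Their device estimates the transmission probability of each user and jams that user's acknowledgments (ACKs) with a probability that depends on the estimate. With exact estimates it attains the cooperative optimum, which linear pricing does not. With noisy estimates, pricing can become preferable once the number of users passes a threshold. ACK suppression on a per-station basis has also been developed for IEEE 802.11 \cite{DML,PFML}.

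A device of this kind holds one record per user. Its memory has at least $n$ bits, that is, exponentially many states. In this paper we ask whether the records are needed: \emph{what is the best welfare that an intervention device with $S$ states can sustain?} We keep the channel, the utilities and the ACK jamming of \cite{CXZS}, together with its fixed transmission probabilities and pure equilibria. We replace the given estimates by an arbitrary time-invariant randomized automaton that reads the channel.

The paper has two main parts. The first treats equal valuations. We compute the exact optimum over \emph{collective} devices, which jam all users with the same probability. It is approached by a counter that never reads the identity of a sender. Unrestricted devices with $S$ states do no better than this optimum with $\lfloor 3S/2\rfloor$ states. The required number of states is therefore of order $n$, and one more bit of memory roughly doubles the number of users that can be served. We then locate the threshold at which linear pricing overtakes the counter. For a simpler variant, which uses twice as many states, we also bound the gain of a single user who sees the counter and adapts to it, and the time that the counter takes to settle.

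The second part treats arbitrary valuations, with $n$ fixed and $S\to\infty$. We find the leading term of the least welfare loss over all devices. It is attained by a common collision counter followed by one private branch per user. Table~\ref{tab:1} collects the results.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Scheme} & \textbf{Setting} & \textbf{Optimal welfare}\\ \hline
Linear pricing \cite{CXZS} & any $\theta$, perfect monitoring & $U(p^*)-\sum_i\theta_i$\\ \hline
Collective devices & $\theta_i=1$, all $n,S\geq2$ & $n\ln[V_n(S-1)/n]$\\ \hline
All devices & $\theta_i=1$, all $n,S\geq2$ & at most $n\ln[V_n(\frac32(S-1))/n]$\\ \hline
All devices & any $\theta$, fixed $n$, $S\to\infty$ & $U(p^*)-(C(\theta)+o(1))/S$\\ \hline
\end{tabular}
\caption{Pricing and finite-memory intervention. $U(p^*)$ is the cooperative optimum; $V_n$ and $C$ are defined in Eq.~(\ref{eq:V}) and (\ref{eq:C}).}
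\label{tab:1}
\end{table}

We know of no earlier optimization of an intervention device under a memory constraint. The closest design is that of Park and van der Schaar \cite{PS10}, who count idle slots during one test period and then punish everybody. Their users have two actions, and the scarce resource is time. Phan, Park and van der Schaar \cite{PPS} count the automaton states of a particular review strategy run by the users. Sugaya and Wolitzky \cite{SW} relate cooperation in large repeated games to discounting and to the information available per player, whereas we limit storage and do not discount. Counters driven by idle slots and collisions are classical in the control of cooperative users \cite{Kelly}.

Our notion of memory is that of Hellman and Cover \cite{HC}, and so is the idea of a counter that rarely leaves its two ends; see \cite{BOS} for a survey. It is known that the number of states limits the sensitivity of a Markov chain to one parameter \cite{HC,LR,OH}. Applied to each user separately, this does not exclude a small device that reuses its states in a different way for each user. We show that all users draw on a single budget of $S-1$ units of sensitivity. The proof combines the tree formula used in \cite{LR}, a perturbation formula as in \cite{CM}, and Tetali's extension of Foster's theorem \cite{Tetali}. Related sum rules for currents appear in \cite{AE}.

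Section~\ref{sec:sys} describes the channel and the device. Section~\ref{sec:game} states the design problem and derives the budget. Sections~\ref{sec:eq} and \ref{sec:uneq} treat equal and unequal valuations, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{System model}\label{sec:sys}

There are $n\geq2$ backlogged users. User $i$ chooses $p_i\in[0,1]$ once, and then transmits with probability $p_i$ in each slot, independently across users and slots. The outcome of a slot is \emph{idle}, a \emph{success of user $i$} (labelled $i$), or a \emph{collision} (labelled $0$).

For $p\in(0,1)^n$ we put
\begin{equation}
z_i=\frac{p_i}{1-p_i},\qquad u_i=\ln z_i,\qquad
z_0=\sum_{B\subseteq\{1,\dots,n\},\,|B|\geq2}\ \prod_{j\in B}z_j ,
\end{equation}
and write $\partial_i$ for $\partial/\partial u_i$. The probability of outcome $j\in\{0,\dots,n\}$ is $z_j$ times that of an idle slot. The quantities
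\begin{equation}
w_i=\partial_i\ln z_0,\qquad \gamma(p)=\sum_{i=1}^n w_i\ \geq 2
\end{equation}
are the probability that $i$ transmits given a collision, and the mean number of users in a collision. When all users adopt the same probability $q$, $\gamma(p)$ equals
\begin{equation}
\gamma_n(q)=\frac{nq\left[1-(1-q)^{n-1}\right]}{1-(1-q)^n-nq(1-q)^{n-1}} .
\end{equation}

Let $S\geq2$, and write $M=S-1$ throughout. An \emph{$S$-state device} consists of:
\begin{itemize}
\item a set of at most $S$ states, one of which is initial;
\item stochastic matrices $Q_{\rm idle},Q_0,Q_1,\dots,Q_n$, which update the state after the corresponding outcomes;
\item probabilities $f_i(x)\in[0,1]$ of jamming the ACK of user $i$ in a slot that starts in state $x$.
\end{itemize}
As in \cite{HC}, the device has no external clock, and neither its coin flips nor its fixed tables count as memory. The device is \emph{collective} if $f_1=\dots=f_n$. A collective device may still use identities to update its state.

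Let $X_t$ be the state after $t$ slots. The average intervention level and the utility of user $i$ are
\begin{equation}\label{eq:U}
F_i(p)=\lim_{T\to\infty}\frac1T\sum_{t<T}\E f_i(X_t),\qquad
U_i^I(p)=\theta_i\ln\Big[p_i\,(1-F_i(p))\prod_{j\neq i}(1-p_j)\Big],
\end{equation}
where $\theta_i>0$ is the valuation of user $i$. The expression in square brackets is its throughput. This is the utility of \cite{CXZS}, with the intervention level now generated by the automaton. The welfare is the sum of the utilities. Without jamming we denote it by $U(p)$, whose unique maximizer is $p_i^*=\theta_i/\sum_j\theta_j$.

\section{Game model and design problem formulation}\label{sec:game}

The designer announces a scheme, and the users then play a pure Nash equilibrium (NE). We call a NE \emph{proper} if every user has positive throughput, which forces $p\in(0,1)^n$. Every other NE has welfare $-\infty$. As in \cite{CXZS}, no device can remove the equilibria in which two users always transmit, and we evaluate a device at its best NE.

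\subsection{Pricing}

With perfect monitoring, the best linear pricing scheme has unit price $\sum_j\theta_j$ and sustains $p^*$ \cite[Proposition~1]{CXZS}. User $i$ then pays $\theta_i$. Since payments count as a loss, the welfare is
\begin{equation}\label{eq:WP}
W^P=U(p^*)-\sum_i\theta_i .
\end{equation}
This is our benchmark. We place no limit on the memory used for billing.

\subsection{Intervention}\label{sec:int}

The Finite-memory Intervention Design problem is to find
\begin{equation*}
\textbf{FID}\qquad W(n,S)=\sup\Big\{\sum_iU_i^I(p)\ :\ p\text{ is a NE under some $S$-state device}\Big\}.
\end{equation*}
We write $W^c(n,S)$ for the same supremum over collective devices.

The functions $F_i$ are smooth on $(0,1)^n$ (Appendix~\ref{app:budget}). At a proper NE the first order condition reads $\partial_iF_i=(1-p_i)(1-F_i)>0$. A smooth nonnegative function has zero derivative where it vanishes, so $0<F_i<1$. Define
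\begin{equation}\label{eq:y}
y_i=\partial_i\ln\frac{F_i}{1-F_i},\qquad\text{so that}\qquad \partial_iU_i^I=\theta_i\,(1-p_i-F_i\,y_i).
\end{equation}
At a proper NE we have $F_i=(1-p_i)/y_i$. Thus a user can be jammed rarely only if the device is very sensitive to its action. The next lemma limits the total sensitivity. We write $\osc h=\max h-\min h$.

\begin{lemma}\label{lem:chain}
Regard $z_0,\dots,z_n>0$ as independent variables. Suppose that the rates
\[
k(x,x')=Q_{\rm idle}(x,x')+\sum_{j=0}^nz_jQ_j(x,x'),\qquad x\neq x',
\]
define an irreducible chain on at most $S$ states, with stationary law $\pi$. Let $\lambda_j(x)=\partial\ln\pi(x)/\partial\ln z_j$. Then
\begin{enumerate}
\item[(a)] $\sum_{j=0}^n\max_x\lambda_j(x)\leq M$;
\item[(b)] $\sum_{j=0}^n\max_x(-\lambda_j(x))\leq M$;
\item[(c)] $\osc\big(\sum_{j=0}^n a_j\lambda_j\big)\leq M\max_ja_j$ for all $a_0,\dots,a_n\geq0$.
\end{enumerate}
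\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:chain}.
\end{IEEEproof}

In (a) and (b), each maximum may be attained at a different state. This is what allows us to handle devices that punish different users in different states.

\begin{proposition}\label{prop:budget}
Let $p$ be a proper NE under an $S$-state device, for any valuations. There are $t_0,\dots,t_n\geq0$ with $\sum_jt_j\leq M$ such that
\begin{equation}\label{eq:b1}
(1-p_i)\,\frac{1-F_i}{F_i}\leq t_i+w_it_0,\qquad i=1,\dots,n .
\end{equation}
Moreover,
\begin{equation}\label{eq:b2}
\sum_{i=1}^n\frac{1-p_i}{F_i}\leq
\begin{cases}
\gamma(p)\,M&\text{if the device is collective,}\\
\gamma(p)\,M+\min\{M,n\}&\text{in general.}
\end{cases}
\end{equation}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:budget}.
\end{IEEEproof}

Eq.~(\ref{eq:b1}) describes a budget. A state spent on the successes of user $i$ buys one unit of deterrence against that user. A state spent on collisions buys $w_i$ units against every user $i$ at once.

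All our constructions are \emph{tree devices}. The states form a tree whose root is the initial state. The edge from a state $x$ to its parent has a label $j(x)\in\{0,\dots,n\}$, and siblings have distinct labels. After outcome $j(x)$, the device moves from the parent to $x$ with probability $a_x>0$. After an idle slot, it moves from $x$ to the parent with probability $b_x>0$. Otherwise it stays where it is. Detailed balance gives
\begin{equation}\label{eq:db}
\frac{\pi(x)}{\pi(\text{parent of }x)}=\frac{a_x}{b_x}\,z_{j(x)} .
\end{equation}
Hence, at a given $p\in(0,1)^n$, the designer can obtain any stationary law of full support. A \emph{counter} is a tree device on a path $0,1,2,\dots$, rooted at $0$, whose labels are all $0$. It reacts only to collisions and idle slots.

\section{Equal valuations}\label{sec:eq}

In this section $\theta_i=1$ for all $i$. We do not assume that the device or the equilibrium is symmetric.

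\subsection{Intervention design}

Large collisions increase the budget in Eq.~(\ref{eq:b2}). The designer might therefore hope to gain from unequal transmission probabilities. The following lemma excludes this.

\begin{lemma}\label{lem:sym}
Let $p\in(0,1)^n$ and define $q$ by $(1-q)^n=\prod_i(1-p_i)$. Then $\gamma(p)\leq\gamma_n(q)\leq2+nq$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:sym}.
\end{IEEEproof}

For real $m>0$ let
\begin{equation}\label{eq:V}
V_n(m)=\max_{0<q<1}\ nq(1-q)^{n-1}\left[1-\frac{n(1-q)}{m\,\gamma_n(q)}\right].
\end{equation}
The expression tends to $0$ at both ends of the interval and is positive near $q=1$. Hence the maximum exists and is positive. It increases with $m$.

\begin{proposition}\label{prop:main}
For equal valuations and all $n,S\geq2$,
\begin{equation}\label{eq:main}
n\ln\frac{V_n(M)}{n}\ =\ W^c(n,S)\ \leq\ W(n,S)\ \leq\ n\ln\frac{V_n\big(M+\frac12\min\{M,n\}\big)}{n}.
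\end{equation}
In particular, $W(n,S)\leq W^c(n,\lfloor3S/2\rfloor)$. The value $W^c(n,S)$ is approached by counters, each of which has exactly one proper NE.
\end{proposition}

\begin{IEEEproof}
\emph{Upper bounds.} Let $p$ be a proper NE. Put $m=M$ if the device is collective and $m=M+\frac12\min\{M,n\}$ otherwise, and define $q$ as in Lemma~\ref{lem:sym}. Since $\gamma(p)\geq2$, Eq.~(\ref{eq:b2}) and Lemma~\ref{lem:sym} give $\sum_iy_i\leq m\gamma_n(q)$. We apply the inequality of arithmetic and geometric means to $F_i=(1-p_i)/y_i$, and then to the $y_i$:
\[
\frac1n\sum_iF_i\ \geq\ \frac{1-q}{(\prod_iy_i)^{1/n}}\ \geq\ \frac{n(1-q)}{m\gamma_n(q)} .
\]
The same inequality gives $\prod_i(1-F_i)^{1/n}\leq1-\frac1n\sum_iF_i$ and $\prod_ip_i^{1/n}\leq1-\frac1n\sum_i(1-p_i)\leq q$. The geometric mean of the throughputs is $(1-q)^{n-1}\prod_i[p_i(1-F_i)]^{1/n}$, so it is at most $V_n(m)/n$. The welfare is $n$ times its logarithm.

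\emph{Construction.} Let $q$ attain $V_n(M)$, and put $F^*=n(1-q)/(M\gamma_n(q))\in(0,1)$. Take a counter on $\{0,\dots,M\}$ that jams every ACK unless it is in state $0$. Fix $\delta\in(0,1)$ and give it, at $p=(q,\dots,q)$, the stationary law
\[
\pi=(1-\delta)\big[(1-F^*)\mathbf 1_{0}+F^*\mathbf 1_{M}\big]+\delta\,\mathrm{Binomial}(M,F^*),
\]
where $\mathbf 1_x$ is the indicator of state $x$. This law has full support and mean $MF^*$.

By Eq.~(\ref{eq:db}), $1/\pi(0)$ is a polynomial in $z_0$ with positive coefficients. It is thus a positive combination of exponentials of linear functions of $u$, and its logarithm is convex in $u$. Each $\ln p_i$ is strictly concave in $u_i$. Therefore
\[
\Psi(u)=\sum_i\ln p_i+\ln\pi(0)
\]
is strictly concave. The difference $U_i^I-\Psi$ does not depend on $p_i$. The actions $p_i=0$ and $p_i=1$ give zero throughput, the latter because the counter climbs to its last state and stays there. So the proper NEs are exactly the critical points of $\Psi$, and there is at most one.

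At $p=(q,\dots,q)$ we have $w_i=\gamma_n(q)/n$, and
\[
\partial_i\Psi=1-q-w_i\sum_xx\,\pi(x)=1-q-w_iMF^*=0 .
\]
This profile is therefore the proper NE. Since $\pi(0)\geq(1-\delta)(1-F^*)$, each user obtains a throughput of at least $(1-\delta)V_n(M)/n$. Letting $\delta\to0$ proves Eq.~(\ref{eq:main}). Finally, $\lfloor3S/2\rfloor-1\geq3M/2$.
\end{IEEEproof}

These counters can become very slow as $\delta\to0$, so we also consider a simpler one. The \emph{plain counter} has states $0,\dots,2m-1$ and constant probabilities $a_x=a$ and $b_x=b$. It jams all ACKs in the states $x\geq m$, and none in the others. When $m$ is a power of two, it is a saturating register whose top bit switches the jammer on.

\begin{corollary}\label{cor:plain}
Let $m\geq1$ be an integer and $q\in(0,1)$, and suppose that $F=n(1-q)/(m\gamma_n(q))<1$. There is a plain counter with $2m$ states whose only proper NE is $(q,\dots,q)$, with intervention level $F$. For equal valuations, some plain counter with at most $3S$ states has welfare at least $W(n,S)$.
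\end{corollary}

\begin{IEEEproof}
The stationary law is proportional to $\kappa^x$, where $\kappa=az_0/b$. An ACK therefore passes with probability $1/(1+\kappa^m)$, and $y_i=mw_i$. Choose $a/b$ so that $\kappa^m=F/(1-F)$ at $(q,\dots,q)$. Then the derivative in Eq.~(\ref{eq:y}) vanishes, and the concavity argument above applies with $1+\kappa^m$ in place of $1/\pi(0)$. For the last claim, take $m=\lceil3M/2\rceil$ and the $q$ that attains $V_n(m)$.
\end{IEEEproof}

For example, for even $S\geq n$, a plain counter with $S$ states sustains the cooperative action $q=1/n$ and jams a fraction $F<n/S$ of the ACKs.

\subsection{Comparison between pricing and intervention}

We express a welfare $W$ as $ne^{W/n}$. Under intervention this is $n$ times the geometric mean of the throughputs, which is the total throughput when the outcome is symmetric. As $n\to\infty$ it tends to $e^{-1}$ for cooperative users and, by Eq.~(\ref{eq:WP}), to $e^{-2}$ under pricing. Define
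\begin{gather*}
\gamma_\infty(\rho)=\frac{\rho(e^\rho-1)}{e^\rho-1-\rho},\qquad
v(\sigma)=\max_{\rho>0}\ \rho e^{-\rho}\Big[1-\frac1{\sigma\gamma_\infty(\rho)}\Big],\\
\chi=\max_{\rho>0}\ \gamma_\infty(\rho)\Big[1-\frac{e^{\rho-2}}{\rho}\Big].
\end{gather*}

\begin{corollary}\label{cor:large}
Let the valuations be equal, $n\to\infty$ and $S/n\to\sigma<\infty$. If $\sigma=0$, then $ne^{W(n,S)/n}\to0$. If $\sigma>0$, then
\[
ne^{W^c(n,S)/n}\to v(\sigma),\qquad \limsup ne^{W(n,S)/n}\leq v\big(\sigma+\tfrac12\min\{\sigma,1\}\big).
\]
For large $n$, a counter outperforms linear pricing if $1/\sigma<\chi$. Linear pricing outperforms every collective device if $1/\sigma>\chi$, and every device if $1/\sigma>3\chi/2$.
\end{corollary}

\begin{IEEEproof}
Put $\rho=nq$ in Eq.~(\ref{eq:V}). The expression being maximized is at most $\rho e^{-\rho/2}$. By Lemma~\ref{lem:sym}, it is positive only if $n-\rho<m(2+\rho)$, and hence only if $\rho>n/(m+1)-2$. With $m=3M/2$ this settles the case $\sigma=0$.

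Now let $m/n\to\sigma>0$. We have $\gamma_n(\rho/n)\to\gamma_\infty(\rho)$ uniformly on compact subsets of $(0,\infty)$, so $\liminf V_n(m)\geq v(\sigma)>0$. The bound $\rho e^{-\rho/2}$ then confines the maximizers to one such subset, and $V_n(m)\to v(\sigma)$. Finally, $v(\sigma)-e^{-2}$ has the sign of $\chi-1/\sigma$. The claims follow from Proposition~\ref{prop:main}.
\end{IEEEproof}

Corollaries~\ref{cor:plain} and \ref{cor:large} show that $\log_2n+O(1)$ bits are necessary and sufficient to retain any fixed fraction in $(0,1)$ of the cooperative geometric-mean throughput. Numerically, $v(1/2)\approx0.085$, $v(1)\approx0.216$ and $v(2)\approx0.291$. The threshold is $\chi\approx1.57$, attained at a load $\rho\approx1.43$. With little memory it pays to overload the channel, because each collision then implicates more users.

As $\sigma\to\infty$ the maximizing load tends to $1$, and so
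\[
v(\sigma)=\frac1e\left[1-\frac{e-2}{e-1}\cdot\frac1\sigma+o\Big(\frac1\sigma\Big)\right].
\]
The upper bound $v(\sigma+\frac12)$ has the same expansion. With equal valuations, individual treatment therefore gains nothing to first order.

\subsection{A user is aware of the state of the device}

In \cite{CXZS}, the performance of intervention depends on what the users know about the monitor. The corresponding concern here is that a user could follow the counter and transmit when the threat is weakest. Such a deviation lies outside the game of Section~\ref{sec:game}, but the plain counter limits its value.

\begin{proposition}\label{prop:adapt}
Consider the plain counter of Corollary~\ref{cor:plain}, with $q\leq1/2$ and $F<1/2$. Suppose that one user decides in each slot whether to transmit, knowing the entire past and the current state of the counter, while the others keep the action $q$. Its expected long-run throughput, taken as a limit superior, is at most
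\[
\frac{1+4F\ln(1/F)}{1-2F}
\]
times its equilibrium throughput.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:adapt}.
\end{IEEEproof}

For $q=1/n$ this factor tends to $1$ as $S/n\to\infty$, uniformly in $n$.

\subsection{The time needed by a small device}

Our utilities are long-run averages, so it matters how long the device takes to settle. We say that it \emph{settles in $\tau$ slots} at $p$ if the laws of $X_\tau$ from any two starting states are within total variation distance $1/2$. The next bound is in the spirit of the information bounds in \cite{SW,BHO}.

\begin{proposition}\label{prop:time}
Let $p$ be a proper NE under an $S$-state device that settles in $\tau$ slots at $p$. Put $\rho=\sum_ip_i$ and $D=\sum_i(1-p_i)(1-F_i)$. If $D\geq4\ln S$, then
\[
\tau\geq\frac{D^2}{16\,\rho\ln S}.
\]
The plain counter of Corollary~\ref{cor:plain}, with $S=2m$, $q=1/n$ and $F<1/2$, can be chosen to settle in $8S^2$ slots.
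\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:time}.
\end{IEEEproof}

A plain counter with $O(n)$ states thus settles in $O(n^2)$ slots. At bounded load, and with intervention levels bounded away from $1$, a device with polynomially many states can be faster by at most a factor $O(\log n)$.

\section{Unequal valuations}\label{sec:uneq}

A user with a low valuation transmits rarely and takes part in few collisions. A common counter then has little hold on it, and it may be better to spend some states on that user alone. Let $w_i^*$ be the value of $w_i$ at $p^*$, and define
\begin{equation}\label{eq:C}
C(\theta)=\min\left\{\sum_{i=1}^n\frac{\theta_i(1-p_i^*)}{t_i+w_i^*t_0}\ :\ t_0,\dots,t_n\geq0,\ \sum_{j=0}^nt_j=1\right\},
\end{equation}
where a term with zero denominator is $+\infty$.

\begin{proposition}\label{prop:uneq}
For every fixed $n\geq2$ and all valuations $\theta_1,\dots,\theta_n>0$,
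\[
\lim_{S\to\infty}S\,\big[U(p^*)-W(n,S)\big]=C(\theta).
\]
The limit is approached by tree devices under which $p^*$ is an exact NE.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:uneq}.
\end{IEEEproof}

The tree starts with a path of about $t_0S$ states that counts collisions. It then splits into $n$ branches. Branch $i$ has about $t_iS$ states and counts the successes of user $i$, who is jammed only at its end.

Write $\alpha_i=\theta_i(1-p_i^*)$. The optimality conditions of the convex program (\ref{eq:C}) give the water-filling form
\[
t_i=\max\{0,\ \xi\sqrt{\alpha_i}-w_i^*t_0\},\qquad i=1,\dots,n,
\]
for a constant $\xi>0$. They also show that $t_0=1$ is optimal if and only if
\[
\max_i\frac{\alpha_i}{(w_i^*)^2}\leq\sum_j\frac{\alpha_j}{w_j^*} .
\]
This holds when all $\theta_i=1$, in which case $C=n(n-1)/\gamma_n(1/n)$. It fails when $n\geq3$ and one valuation tends to $0$ while the others are fixed. Individual branches then reduce the leading term of the loss.

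\section{Conclusions}\label{sec:con}

We have studied the intervention scheme of \cite{CXZS} when the device is a finite automaton, the users keep fixed transmission probabilities and the equilibria are pure. For equal valuations, per-user records are unnecessary. One counter of $\log_2n+O(1)$ bits retains any fixed fraction, below one, of the cooperative performance. Counters approach the exact optimum among collective devices, and unrestricted devices save at most a third of the states. In a large network the counter is preferable to linear pricing up to about $1.57$ users per state. The cost of so little memory is a settling time of order $n^2$, up to a logarithmic factor. For arbitrary valuations and fixed $n$, the least loss is $C(\theta)/S$ to first order.

We have not determined where $W(n,S)$ lies between the bounds of Proposition~\ref{prop:main} for finite $S$. We have also not treated mixed equilibria or adaptive deviations by several users at once.

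\appendices

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

\begin{IEEEproof}
We may assume that there are exactly $S$ states. By the Markov chain tree theorem (see \cite{LR}), $\pi(x)$ is proportional to $R_x$, the sum over all spanning trees directed towards $x$ of the product of the rates on their edges. Each $R_x$ is a polynomial in $z_0,\dots,z_n$ with nonnegative coefficients and total degree at most $M$. Hence $d_j(x)=\partial\ln R_x/\partial\ln z_j$ satisfies $d_j(x)\geq0$ and $\sum_jd_j(x)\leq M$. We have $\lambda_j=d_j-\pi(d_j)$, where $\pi(h)$ denotes the mean of a function $h$ under $\pi$. Part (b) follows from $-\lambda_j\leq\pi(d_j)$. Part (c) follows from $0\leq\sum_ja_jd_j\leq M\max_ja_j$.

For (a), let $K$ be the generator with rates $k$, and let $H(x,v)$ be the mean time to reach $v$ from $x$ in continuous time, with $H(v,v)=0$. Then
\begin{equation}\label{eq:H}
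KH(\cdot,v)=\frac{\mathbf 1_v}{\pi(v)}-1 .
\end{equation}
Away from $v$ this is the first-step equation, and the value at $v$ is forced by $\pi K=0$. Differentiate $\pi K=0$ with respect to $\ln z_j$ and apply the result to $H(\cdot,v)$. Since the derivative of $\pi$ has total mass zero, we get
\[
\lambda_j(v)=\sum_{x\neq x'}\pi(x)\,z_jQ_j(x,x')\,\big[H(x,v)-H(x',v)\big].
\]
By the triangle inequality, the bracket is at most $H(x,x')$ for every $v$. Put $J(x,x')=\pi(x)k(x,x')$. Summing over $j$ gives
\begin{equation}\label{eq:tet}
\sum_j\max_v\lambda_j(v)\leq\sum_{x\neq x'}J(x,x')H(x,x').
\end{equation}

That the right side is at most $M$ is the inequality of Tetali \cite{Tetali}. We include a proof. By stationarity,
\[
\mathcal E(h):=\frac12\sum_{x\neq x'}J(x,x')\,[h(x)-h(x')]^2=-\pi(h\,Kh).
\]
This form is positive definite on the $M$-dimensional space of functions modulo constants. Let $\psi_1,\dots,\psi_M$ be an orthonormal basis for it. Fix $x\neq x'$ and take $h=H(\cdot,x')-H(\cdot,x)$. Eq.~(\ref{eq:H}) gives
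\[
\mathcal E(h)=h(x)-h(x')=H(x,x')+H(x',x).
\]
By the Cauchy--Schwarz inequality, $[h(x)-h(x')]^2\leq\mathcal E(h)\sum_l[\psi_l(x)-\psi_l(x')]^2$. Therefore $H(x,x')+H(x',x)\leq\sum_l[\psi_l(x)-\psi_l(x')]^2$, and
\[
\sum_{x\neq x'}J(x,x')\,\big[H(x,x')+H(x',x)\big]\leq2\sum_l\mathcal E(\psi_l)=2M .
\]
Eq.~(\ref{eq:H}) with $v=x$, evaluated at $x$, gives $\sum_{x'\neq x}J(x,x')H(x',x)=1-\pi(x)$. These terms sum over $x$ to $M$. The right side of Eq.~(\ref{eq:tet}) is thus at most $2M-M=M$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:budget}}\label{app:budget}

\begin{IEEEproof}
Let $P=P(p)$ be the one-slot transition matrix of the device. Its support is the same for all $p\in(0,1)^n$. Delete the states that cannot be reached from the initial one. We show that, at every $p\in(0,1)^n$ with all $F_i\in(0,1)$, there are $t_j\geq0$ with $\sum_jt_j\leq M$ such that
\begin{equation}\label{eq:three}
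(1-F_i)\,y_i\leq t_i+w_it_0,\qquad \sum_iy_i\leq(\gamma+1)M,
\end{equation}
and that $\sum_iy_i\leq\gamma M$ if the device is collective.

\emph{Irreducible devices.} Off the diagonal, $P$ is the probability of an idle slot times the rates $k$ of Lemma~\ref{lem:chain}. The two chains thus have the same stationary law, and $F_i=\pi(f_i)$. By the chain rule, $\ell_i:=\partial_i\ln\pi=\lambda_i+w_i\lambda_0$. Therefore
\begin{equation}\label{eq:avg}
(1-F_i)\,y_i=\frac{\pi(f_i\ell_i)}{\pi(f_i)},\qquad
y_i=\frac{\pi(f_i\ell_i)}{\pi(f_i)}-\frac{\pi((1-f_i)\ell_i)}{\pi(1-f_i)} .
\end{equation}
Each fraction is an average of $\ell_i$. Put $t_j=\max\lambda_j$, which is nonnegative because $\pi(\lambda_j)=0$. Lemma~\ref{lem:chain}(a) gives the first claim in Eq.~(\ref{eq:three}).

Next, $y_i\leq\osc\ell_i\leq\osc\lambda_i+w_i\osc\lambda_0$. All three parts of Lemma~\ref{lem:chain} together yield
\[
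\sum_{i=1}^ny_i\leq\sum_{j=0}^n\osc\lambda_j+(\gamma-1)\osc\lambda_0\leq2M+(\gamma-1)M .
\]
If the device is collective, the averaging weights in Eq.~(\ref{eq:avg}) do not depend on $i$. Then Lemma~\ref{lem:chain}(c) gives $\sum_iy_i\leq\osc(\gamma\lambda_0+\sum_{i\geq1}\lambda_i)\leq\gamma M$.

\emph{General devices.} Let $E$ be the matrix that sends every state to the initial one. For $\eta>0$, replace each update matrix $Q$ by $(Q+\eta E)/(1+\eta)$ and keep the $f_i$. The new device is irreducible, with intervention levels
\[
F_i^\eta=\frac{\eta}{1+\eta}\sum_{t\geq0}(1+\eta)^{-t}\,\E f_i(X_t),
\]
where $X_t$ is the original chain. These Abel means tend to $F_i$ as $\eta\to0$.

By the tree theorem, $F_i^\eta$ is a ratio of two polynomials with nonnegative coefficients in $\eta$ and the nonzero entries of $P$. The numerator is coefficientwise at most the denominator. After we cancel the lowest power of $\eta$ in the denominator, the denominator is positive at $\eta=0$ for all $p\in(0,1)^n$. Hence $F_i$ is smooth there, and $\partial_iF_i^\eta\to\partial_iF_i$. The inequalities pass to the limit along a subsequence on which the $t_j$ converge.

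\emph{Equilibrium.} At a proper NE, $y_i=(1-p_i)/F_i$. This gives Eq.~(\ref{eq:b1}) and the bounds $\gamma M$ and $\gamma M+M$ in Eq.~(\ref{eq:b2}). Finally, summing Eq.~(\ref{eq:b1}) gives
\[
\sum_iy_i=\sum_i(1-F_i)\,y_i+\sum_i(1-p_i)\leq\gamma M+n .
\]
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:sym}}\label{app:sym}

\begin{IEEEproof}
Let $N$ be the number of users that transmit in a slot, so that $\gamma(p)=\E[N\mid N\geq2]$. Let $N'$ count the transmitters among users $3,\dots,n$, and put $\mu=\E N'$. Inspect the users in order until a second transmitter is found. The users not yet inspected belong to $\{3,\dots,n\}$, and they act independently of what has been seen. Hence $\gamma(p)\leq2+\mu$, which proves the second inequality of the lemma. Writing $g=\gamma(p)$, we also obtain
\begin{equation}\label{eq:g}
(g-1)\Pr(N'=0)\leq(1+\mu)e^{-\mu}\leq1 .
\end{equation}

Now replace $1-p_1$ and $1-p_2$ by their geometric mean. The probability that neither user transmits is unchanged. The probability that both transmit is
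\[
1+(1-p_1)(1-p_2)-(1-p_1)-(1-p_2),
\]
so it increases by some $d\geq0$. The probability that exactly one transmits decreases by $d$. Let $\varphi(l)=l-g$ for $l\geq2$, and $\varphi(0)=\varphi(1)=0$. Before the replacement $\E\varphi(N)=0$. After it,
\[
\E\varphi(N)=d\,\E\big[\varphi(N'+2)-\varphi(N'+1)\big]=d\,\big[1-(g-1)\Pr(N'=0)\big]\geq0
\]
by Eq.~(\ref{eq:g}). Thus $\gamma$ has not decreased.

The same holds for any pair of users. If we repeatedly average the largest and the smallest of the numbers $\ln(1-p_i)$, the profile converges to $(q,\dots,q)$. The first inequality follows by continuity.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:adapt}}\label{app:adapt}

\begin{IEEEproof}
Let $\beta_0,\beta_1,\beta_2$ be the probabilities that none, exactly one, and at least two of the other users transmit. Put
\[
\omega=\frac{a(\beta_1+\beta_2)}{b\beta_0},\qquad \nu=\frac{a\beta_2}{b\beta_0},\qquad z=\frac q{1-q}.
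\]
At the equilibrium of Corollary~\ref{cor:plain}, writing $w$ for the common value of the $w_i$, we have
\[
\kappa=\omega z+\nu,\qquad w=\frac{\omega z}{\kappa},\qquad \kappa^m=\frac F{1-F}<1,\qquad \frac1m=\frac{wF}{1-q}\leq2wF .
\]

Take a sequence of horizons along which the expected throughput of the deviating user tends to its limit superior. Pass to a subsequence on which the expected fractions of slots in which the state is $x$ and the user transmits, or is silent, converge to $A_x$ and $B_x$, respectively. The limiting throughput is $\beta_0A$, where $A=\sum_{x<m}A_x$.

The numbers of upward and downward crossings of an edge of the counter differ by at most one. Hence
\[
B_{x+1}=\omega A_x+\nu B_x,\qquad 0\leq x\leq2m-2 .
\]
Every state $x<m$ has at least $m$ states above it. Iterating the recursion gives
\[
1-A\geq\sum_xB_x\geq\omega A\,(1+\nu+\dots+\nu^{m-1}).
\]
Since $\nu\leq\kappa<1$, it follows that
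\[
\frac A{1-A}\leq\frac{1-\nu}{\omega(1-\kappa^m)}=z\left(1+\frac{\kappa^{-1}-1}{w}\right)\frac{1-F}{1-2F}.
\]
Now $\kappa^{-1}\leq e^{s}$, where $s=\ln(1/F)/m\leq2wF\ln(1/F)<1$. So $\kappa^{-1}-1\leq2s\leq4wF\ln(1/F)$. Therefore $A/(1-A)\leq\Lambda z$, with
\[
\Lambda=\big(1+4F\ln(1/F)\big)\frac{1-F}{1-2F}\geq1 .
\]
This implies $A\leq\Lambda z/(1+z)=\Lambda q$. The equilibrium throughput is $\beta_0q(1-F)$, and the claim follows.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:time}}\label{app:time}

\begin{IEEEproof}
Let $P$ be the one-slot transition matrix and $\pi$ the long-run law of the state. This law is stationary, and it is smooth in $p$ by the argument of Appendix~\ref{app:budget}. The function $P^{l\tau}(f_i-F_i)$ has mean zero under $\pi$ and oscillation at most $2^{-l}$. Thus $h_i=\sum_{l\geq0}P^{l\tau}(f_i-F_i)$ satisfies $|h_i|\leq2$ and $(I-P^\tau)h_i=f_i-F_i$.

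Start the chain from $\pi$, and let $N_i$ be the number of transmissions of user $i$ in the first $\tau$ slots. The derivative in $u_i$ of the log-likelihood of these transmissions is $N_i-\tau p_i$. Differentiating $\pi=\pi P^\tau$ therefore gives
\[
\partial_iF_i=(\partial_i\pi)(I-P^\tau)h_i=\pi(\partial_iP^\tau)h_i=\E\big[h_i(X_\tau)(N_i-\tau p_i)\big].
\]
At the NE the left sides sum to $D$. So $D\leq\E\max_xZ_x$, where $Z_x=\sum_ih_i(x)(N_i-\tau p_i)$.

The $N_i$ are independent binomial variables, and $e^r-1-r\leq r^2$ for $|r|\leq1$. Hence $\ln\E e^{sZ_x}\leq4\tau\rho s^2$ for $0<s\leq1/2$. By Jensen's inequality,
\[
D\leq\frac1s\ln\sum_x\E e^{sZ_x}\leq\frac{\ln S}s+4\tau\rho s .
\]
The choice $s=2\ln S/D$ proves the lower bound.

For the plain counter at $q=1/n$ we have $z_0\geq\binom n2/(n-1)^2\geq1/2$ and $\kappa<1$. We may thus take $b=1/2$ and $a=\kappa/(2z_0)$. The probability of a downward step is $\frac12(1-1/n)^n\geq1/8$. The mean time to go from $x$ to $x-1$ is then at most $8\sum_{l=0}^{M-x}\kappa^l\leq8(S-x)$, so the mean time from $M$ to $0$ is at most $4S^2$.

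Run copies of the counter from all states, with the same outcomes and coin flips. They preserve their order, so all have met once the top copy reaches $0$. By Markov's inequality, this happens within $8S^2$ slots with probability at least $1/2$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:uneq}}\label{app:uneq}

\begin{IEEEproof}
\emph{Construction.} Fix $t_0,\dots,t_n>0$ with sum $1$, let $S$ be large, and put $L_j=\lfloor t_jM\rfloor$. Implied constants may depend on $n$, $\theta$ and $t$. The tree consists of a path of $L_0$ edges labelled $0$, starting at the root, and of $n$ paths attached to its end. Path $i$ has $L_i$ edges labelled $i$ and ends in a leaf $v_i$. There are at most $S$ states. Let $f_i=\mathbf 1_{v_i}$, so that $F_i=\pi(v_i)$. We call a state \emph{inner} if it is neither the root nor a leaf, and write $\pi_0$ for the mass of the root.

Let $d_j(x)$ be the number of edges labelled $j$ between the root and $x$. By Eq.~(\ref{eq:db}),
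\[
g_i(x):=\partial_i\ln\frac{\pi(x)}{\pi_0}=d_i(x)+w_id_0(x),\qquad 0\leq g_i(x)\leq g_i(v_i)=L_i+w_iL_0=:G_i .
\]
Let $\E'$ and $\mathrm{Var}'$ refer to $\pi$ conditioned on $x\neq v_i$. Then $y_i=G_i-\E'g_i$. Since $g_i$ vanishes at the root,
\begin{equation}\label{eq:sand}
\pi_0G_i\leq y_i\leq G_i .
\end{equation}

We now choose the stationary law at $p^*$. Give mass $S^{-3}$ to each inner state, mass $F_i$ to $v_i$, and the remainder to the root. Let the vector $F$ range over the box
\[
\frac{1-p_i^*}{G_i}\leq F_i\leq\frac{2(1-p_i^*)}{G_i},\qquad i=1,\dots,n .
\]
On this box each $F_i$ is of order $1/S$, and $\pi_0=1-O(1/S)$. By Eq.~(\ref{eq:sand}), the continuous map $F\mapsto((1-p_i^*)/y_i)_i$ sends the box into itself. Brouwer's theorem gives a fixed point $F^*$. For the corresponding device, all first order conditions hold at $p^*$, and
\begin{equation}\label{eq:Fstar}
SF_i^*\to\frac{1-p_i^*}{t_i+w_i^*t_0}\qquad\text{as }S\to\infty .
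\end{equation}

\emph{No profitable deviation.} Fix $i$ and vary $u_i$, keeping the other users at $p^*$. As $u_i$ increases, $\pi_0$ decreases, $F_i$ increases, and every ratio $\pi(v_i)/\pi(x)$ is nondecreasing. Also $\partial_iw_i\geq0$, because $\ln z_0$ is convex in $u$. We distinguish three ranges.

1) Suppose that $\pi_0\geq2/3$. This is a half-line of values of $u_i$ that contains $u_i^*$. Since $0\leq g_i\leq G_i$, we have $\mathrm{Var}'g_i\leq(\E'g_i)(G_i-\E'g_i)=(G_i-y_i)y_i$. Hence
\[
\partial_iy_i=(\partial_iw_i)(L_0-\E'd_0)-\mathrm{Var}'g_i\geq-(G_i-y_i)y_i .
\]
Using $\partial_iF_i=F_i(1-F_i)y_i$, $1-F_i\geq\pi_0$ and Eq.~(\ref{eq:sand}), we obtain
\[
\partial_i(F_iy_i)\geq F_iy_i\big[(1-F_i)y_i-(G_i-y_i)\big]\geq F_iy_iG_i\Big(\frac49-\frac13\Big)>0 .
\]
By Eq.~(\ref{eq:y}), $U_i^I$ is strictly concave on this half-line, with its maximum at $u_i^*$.

2) Suppose that $\pi_0<2/3$ and $1-F_i\geq p_i^*/2$. If nonempty, this is an interval that begins where the half-line ends, so $u_i>u_i^*$. By the monotonicity of the ratios, $F_i/(1-\pi_0)$ is at least its value at $p^*$. That value is bounded below by a constant $\beta>0$ independent of $S$. Thus $F_i\geq\beta/3$.

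For the same reason, the inner states have total mass at most $F_iS^{-2}/F_i^*=O(1/S)$. Their conditional mass given $x\neq v_i$ is therefore at most $1/2$. At the root and at the other leaves, $g_i\leq G_i-L_i$. Hence $y_i\geq L_i/2$, and $F_iy_i\geq\beta L_i/6>1$. So $U_i^I$ keeps decreasing on this interval.

3) Suppose that $1-F_i<p_i^*/2$. Then $p_i(1-F_i)<p_i^*/2\leq p_i^*(1-F_i^*)$, and the deviation is not profitable.

The actions $p_i=0$ and $p_i=1$ give zero throughput, the latter because the device moves from the root to $v_i$ and stays there. Hence $p^*$ is a NE. Its welfare loss is $-\sum_i\theta_i\ln(1-F_i^*)$. Using Eq.~(\ref{eq:Fstar}) and letting $t$ approach a minimizer of (\ref{eq:C}), we obtain
\[
\limsup_{S\to\infty}S\,[U(p^*)-W(n,S)]\leq C(\theta).
\]

\emph{Converse.} For each $S$, choose a device and a proper NE $p$ with welfare within $S^{-2}$ of $W(n,S)$. Its loss
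\[
\Delta=[U(p^*)-U(p)]-\sum_i\theta_i\ln(1-F_i)
\]
is a sum of nonnegative terms, and $\Delta=O(1/S)$ by the construction. Since $p^*$ is the unique maximizer of $U$, it follows that $p\to p^*$ and $w_i\to w_i^*$. With the numbers $t_j$ of Proposition~\ref{prop:budget},
\[
\Delta\geq\sum_i\theta_i\ln\Big(1+\frac{F_i}{1-F_i}\Big)\geq\sum_i\theta_i\ln\Big(1+\frac{1-p_i}{t_i+w_it_0}\Big).
\]
Take a subsequence on which $S\Delta$ tends to its limit inferior and $t/S$ tends to some $\bar t$. Then $\sum_j\bar t_j\leq1$, and
\[
\liminf_{S\to\infty}S\Delta\geq\sum_i\frac{\theta_i(1-p_i^*)}{\bar t_i+w_i^*\bar t_0}\geq C(\theta).
\]
\end{IEEEproof}

\end{document}
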